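# Contrastive Divergence Can Run Any Program

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive divergence (CD) is the standard method for training restricted Boltzmann machines (RBMs), and it has long been asked under which conditions it converges and recovers the data distribution. We show that no efficiently verifiable characterization exists unless NP = PSPACE, even when the data come from an RBM with the architecture being trained. Given such a teacher and an initialization, it is PSPACE-hard to tell whether CD converges to a model within total variation $\delta$ of the data, or oscillates forever at distance at least $1-\delta$. This holds for exact and for stochastic updates, without regularization, and with exponentially many Gibbs steps. The same construction shows that CD can approximate any smooth dynamical system on an attracting invariant manifold, and so can be chaotic. The cause is that CD raises the energy of samples which depend on the data. Their contribution cancels that of almost all the data, and the rare remaining samples can be made to do anything. With independent model samples, learning succeeds on all of our hard instances.

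## 1 Introduction

RBMs are among the oldest generative neural networks, and contrastive divergence [1] is the algorithm that made them practical. An RBM with $n$ visible and $m$ hidden $\{0,1\}$-valued units has parameters $\theta=(W,a,b)$, joint law
$$P_\theta(v,h)\propto\exp\langle\theta,\phi(v,h)\rangle,\qquad \phi(v,h)=(vh^\top,v,h),$$
and visible marginal $\pi_\theta$.

Maximum likelihood lowers the energy of the data and raises the energy of independent samples from the model. Such samples are expensive, so CD-$k$ makes its own from the data. It draws $v^0$ from the data distribution $p$, alternates $h^j\sim P_\theta(\cdot\mid v^j)$ and $v^{j+1}\sim P_\theta(\cdot\mid h^j)$, and steps along $\phi(v^0,h^0)-\phi(v^k,h^k)$. We call this *stochastic CD-$k$*. Its mean update defines the *CD-$k$ flow*
$$\dot\theta=g(\theta):=\mathbb E\big[\phi(v^0,h^0)-\phi(v^k,h^k)\big].\tag{1}$$

Carreira-Perpiñán and Hinton [2] left the convergence of exact CD open. Jiang et al. [3, Sec. 1.3] list as open problems the conditions under which CD converges and the quality of its limit. For exponential families without hidden units, sufficient conditions are known when the data come from the model [3, 4]. One might hope for a criterion covering RBMs on *realizable* data, meaning $p=\pi_{\theta^\dagger}$ for a teacher $\theta^\dagger$ with the same $n$ and $m$.

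We show that this hope fails, starting from an idea in machine unlearning. Mavrothalassitis et al. [5] observed that descent on one set and ascent on another goes wrong when the sets are statistically dependent. In particular, coinciding points cancel, and what is left decides the outcome. In CD the ascent set is a noisy copy of the descent set. We turn the resulting cancellation into a way of programming the algorithm.

We make four contributions.

1. We construct realizable data on which the CD-$k$ update has an explicit form, up to exponentially small errors that are uniform in $k$ over an exponentially large range (Lemma 4).
2. We show that CD-$k$ approximates every $C^1$ vector field and reproduces every hyperbolic attractor (Theorem 1).
3. We prove that deciding whether CD-$k$ converges, and whether it learns the data, is PSPACE-hard (Theorem 2).
4. We show that likelihood gradient flow learns all of the hard instances from the same initialization (Proposition 1).

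**Notation:** We write $\sigma(x)=1/(1+e^{-x})$, $e_i$ for unit vectors, $\mathbf 1_I$ for indicator vectors, and TV for total variation distance. Unmarked norms are Euclidean. We split $\theta=(\omega,b)$, where $\omega=(W,a)$ and $b$ holds the hidden biases. The *input* of a unit is the log-odds of its being on given the other layer.

## 2 Related Work

**Convergence of CD:** MacKay [6] and Carreira-Perpiñán and Hinton [2] showed that CD and maximum likelihood can have different fixed points. Yuille [7] gave sufficient conditions for convergence. Jiang et al. [3] and Glaser et al. [4] proved consistency and rates for exponential families when $k$ is large relative to the mixing time. For RBMs, degradation of the likelihood has been observed empirically [8], and parameter drift has been derived under the hypothesis that the sampler freezes [9]. The closest result is by Sutskever and Tieleman [10]. They proved that the CD-1 update is not a gradient, and made it cycle by adding a specially designed regularizer. Our theorems concern the unmodified algorithm, cover arbitrary dynamics, and address whether convergence can be recognized at all.

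**Ascent on dependent data:** We borrow two devices from [5]: cancellation between coinciding ascent and descent points, and data arranged in blocks on disjoint coordinates. That paper studies fixed unlearning objectives and does not consider CD.

**Universality and hardness of learning dynamics:** Universality is known for competing species [11] and for learning in games [12]. Online gradient descent on a designed sequence of examples can perform polynomial-space computation [13]. Our samples are i.i.d. and realizable, and our hardness persists in the limit of vanishing steps. In that limit, bounded gradient trajectories of analytic functions always converge [14]. We use Branicky's two-phase method [15] to simulate machines by differential equations. Dedicating units to individual patterns goes back to universal approximation results for RBMs [16]; we exchange the roles of the two layers.

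## 3 Dependent Ascent Cancels the Learning Signal

We first describe the mechanism informally. Suppose the data consist of well separated clusters, each with its own hidden code. The hidden biases determine how much mass the model gives each cluster, and independent model samples would reveal any error in these masses. A chain started at a data point, however, stays in that point's cluster. Then $h^k=h^0$, and the update of $b$ vanishes even when $b$ is wrong. We are led to ask:

*(I) Once the bulk of the data has cancelled, what can the remaining samples make CD do?*

Consider a rare sample that leaves a set $S$ of hidden units undecided, turning on each $j\in S$ with probability $\sigma(b_j+u_j)$. Suppose the chain preserves the outcome, with one exception. If all units of $S\setminus\{i\}$ are on, it redraws unit $i$, turning it on with probability $\sigma(b_i+u')$. With relative frequency $\lambda>0$, this sample contributes
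$$\lambda\prod_{j\in S\setminus\{i\}}\sigma(b_j+u_j)\,\big(\sigma(b_i+u_i)-\sigma(b_i+u')\big)\,e_i.\tag{2}$$
We call a vector field of the form (2), with $i\in S$, a *gate*. A finite sum of gates is a *program*.

**Lemma 1 (Density).** *Let $i\in S$, let $f\in C^1(\mathbb R^S)$, and fix a compact box. Then $fe_i$ can be approximated in $C^1$ on the box by sums of gates with this $i$ and $S$, and with rational $u$, $u'$ and $\log\lambda$.*

The proof is in App. C. Lemma 1 suggests that the answer to (I) is "anything". To prove this, we must realize all gates in one RBM, keep its weights in place while they too are trained, and generate the data with a teacher of the same size.

## 4 Rare Samples Steer the Hidden Biases

Fix a program $F$ on $\mathbb R^d$ with $J$ gates, and a radius $B\ge1$.

### 4.1 Two Cubes in One Space

Choose $M\ge d+3$ with $\binom{M-d}{3}\ge J$, and let $m=3M$. Group the hidden units into triples $\{j,j+M,j+2M\}$. Units $1,\dots,d$ are the *signal units*. A set of units is *thin* if it meets each triple at most once.

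Let $A_l$ be the indicator of the two other units in the triple of $l$, and let $A_0=0$. The matrix $A$ with columns $A_1,\dots,A_m$ is symmetric, with eigenvalues $2$ and $-1$. Put
$$Q=\{0,1\}^m,\qquad Z=AQ.$$
These two cubes will represent the hidden states of the student and of the teacher. For thin $I$, let $z_I\in Z$ be the sum of the columns whose support meets $I$. It equals 2 on $I$, 1 on the rest of the triples meeting $I$, and 0 elsewhere.

We use the following kinds of subsets of $Q\cup Z$, called *cells*. In each row, $I$ is nonempty and disjoint from $\{i\}$ or $S$, and the set $I$, $I\cup\{i\}$ or $I\cup S$ is thin.

| Kind | Cell $X$ | Vector $y_X$ | Offset $u_X$ |
|---|---|---|---|
| anchor | $\{A_l\}$ | $1$ on the support of $A_l$, $-2$ elsewhere | $0$ |
| vertex trap | $\{\mathbf 1_I\}$ | $1$ on $I$, $-2$ elsewhere | $0$ |
| edge trap | $\{\mathbf 1_I,\mathbf 1_I+e_i\}$ | $1$ on $I$, $0$ at $i$, $-2$ elsewhere | a multiple of $e_i$ |
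| probe $(I,S)$ | $\{z_I\}$ | $3$ on $I$, $0$ on $S$, $-1$ elsewhere | supported on $S$ |

Each trap and probe also has a weight $\lambda_X$. Unless specified, $u_X=0$ and $\lambda_X=1$. The construction uses these cells:

- **Anchors.** We take all $m+1$ anchors.
- **Gates.** For each gate (2), choose its own three-element set $I\subseteq\{d+1,\dots,M\}$. Take the probe $(I,S)$ with offset $u$ and weight $\lambda$. In the face $\{\mathbf 1_{I\cup T}:T\subseteq S\}$, make $\{\mathbf 1_{I\cup S}-e_i,\mathbf 1_{I\cup S}\}$ an edge trap with offset $u'e_i$, and make every other vertex a vertex trap.
- **Other units.** For each $j>d$, take the edge trap $\{e_{j+1},e_{j+1}+e_j\}$ and the probes $(\{j+1\},\emptyset)$ and $(\{j,j+1\},\emptyset)$. Indices are cyclic modulo $m$.

**Lemma 2 (Cells).** *The cells are pairwise disjoint. Anchors lie in $Q\cap Z$, traps in $Q\setminus Z$, and probes in $Z\setminus Q$. Each cell $X$ is exactly the set of maximizers of $\langle y_X,\cdot\rangle$ on $Q\cup Z$.*

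By integrality, the affine function
$$\ell_X(z)=1+2\Big(\langle y_X,z\rangle-\max_{Q\cup Z}\langle y_X,\cdot\rangle\Big)$$
equals 1 on $X$ and lies in $[-12m,-1]$ on the rest of $Q\cup Z$.

### 4.2 The Student and the Teacher

Let $L$ be a large integer, and set
$$N=720m,\qquad \varepsilon=e^{-40mL},\qquad \beta=\frac1{m+1}.$$
Each cell receives its own block of $N$ visible units, which determines $n$. The *codeword* $\bar v_X$ is the indicator of the block of $X$. We write $\bar v_l$ for the codeword of $\{A_l\}$.

Define $\omega^*=(W^*,a^*)$ by requiring, for each unit $i$ in the block of $X$,
$$(W^*z+a^*)_i=L\,\ell_X(z)+\frac{\langle u_X,z\rangle+\alpha_X}{N}.\tag{3}$$
Here $\alpha_X=0$ for anchors and $\alpha_X=\log(\varepsilon\lambda_X)$ otherwise. The teacher and the data are
$$\theta^\dagger=(W^*A,\,a^*,\,0),\qquad p=\pi_{\theta^\dagger}.$$
We study the student on $U=\{\theta:\|\theta-\theta^*\|_\infty\le B\}$, where $\theta^*=(\omega^*,0)$.

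**Constants:** Let $s$ be $n+B$ plus the largest absolute value of any $u_j$, $u'$ or $\log\lambda$ in the program. The letter $C$ denotes quantities bounded by $\exp(\mathrm{poly}(s))$, independent of $L$ and $k$, which may change from line to line. We always assume $L\ge L_0(s)$ for a sufficiently large fixed polynomial $L_0$.

Let $\nu_z$ be the product law on the visible units with inputs $W^*z+a^*$.

**Lemma 3 (Distributions).**

1. *We have $p=\sum_{z\in Z}\rho(z)\nu_z$. Each anchor has weight $\beta(1\pm Ce^{-L/2})$, each probe $X$ has weight $\beta\varepsilon\lambda_X(1\pm Ce^{-L/2})$, and the other points have total weight at most $\varepsilon^3$. Moreover, $p$ is within TV distance $Ce^{-L/2}$ of the uniform law on $\bar v_0,\dots,\bar v_m$.*
2. *For $\theta\in U$, $P_\theta$ is within TV distance $Ce^{-L/2}$ of the law on the pairs $(\bar v_l,A_l)$ with probabilities proportional to $\exp\langle\theta-\theta^*,\phi(\bar v_l,A_l)\rangle$.*

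Lemmas 2 and 3 are proved in App. D. At $\omega^*$ the student has the correct clusters, with masses proportional to $e^{\langle b,A_l\rangle}$, so $b=0$ is an almost perfect fit. The next lemma shows that CD ignores this fit and follows the program. Let
$$\bar F(b)=\big(F(b_1,\dots,b_d),\,-\tanh(b_{d+1}/2),\dots,-\tanh(b_m/2)\big).$$

**Lemma 4 (Mean Update).** *For $1\le k\le e^{L/20}$ and $\theta\in U$,*
$$g(\theta)=\big(-\nabla\Lambda(\omega),\,0\big)+\beta\varepsilon\big(\Gamma(\theta)+E(\theta)\big),\tag{4}$$
*where the three smooth functions satisfy the following on $U$.*

1. *$\nabla\Lambda(\omega^*)=0$, $\nabla^2\Lambda\succeq\varepsilon^{1/3}\mathrm{Id}$, and the third derivatives of $\Lambda$ are bounded by $C$.*
2. *$\|\Gamma\|_{C^2}\le C$, and the $b$-component of $\Gamma(\omega^*,b)$ is $\bar F(b)$.*
3. *$\|E\|_{C^1}\le e^{-L/7}$.*

The proof is in App. E. Write $\Delta=\omega-\omega^*$, and let $\tau=\beta\varepsilon t$ be the slow time. Inside $U$, equation (4) gives
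$$\frac{d}{dt}\|\Delta\|\le-\varepsilon^{1/3}\|\Delta\|+C\varepsilon,\qquad \Big\|\frac{db}{d\tau}-\bar F(b)\Big\|\le C\|\Delta\|+Ce^{-L/7}.\tag{5}$$
Thus a trajectory in $U$ cannot leave the tube $\|\Delta\|\le\sqrt\varepsilon$, and within the tube the hidden biases run the program. A single gate already drives the model away from the almost perfect fit $\theta^*$, much as dependent ascent harms a trained model in [5].

## 5 CD Follows Any Dynamics and Any Bounded Computation

### 5.1 Low Dimensions: Every Vector Field Occurs

**Theorem 1 (Universality).** *Let $F$ be any $C^1$ vector field on $\mathbb R^d$, and let $B\ge1$ and $\eta>0$. There is an architecture $(n,m)$ such that, for every $K$, some realizable distribution has the following property for all $k\le K$.*

*The CD-$k$ flow has a locally invariant, exponentially attracting $C^1$ manifold, which is a graph over $\{\|b\|_\infty\le B\}$. After a constant rescaling of time, the vector field on this manifold is within $\eta$ of $\bar F$ in $C^1$.*

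*If $F$ has a hyperbolic attractor in $(-B,B)^d$, the architecture and data can be chosen so that each of these flows has an orbit-equivalent attractor in the full parameter space.*

The proof is in App. F. A planar limit cycle gives an open set of initializations on which CD stays bounded and never converges. A suspended Plykin attractor gives a chaotic attractor with an open basin. The architecture does not grow with the number of Gibbs steps, and the weights grow only like $\log K$.

### 5.2 High Dimensions: Deciding Convergence Is PSPACE-Hard

Complicated trajectories do not by themselves exclude a test that recognizes the good cases. For that we use the fact that Section 4 has polynomial size whenever the sets $S$ have bounded size. We need a simulation of Turing machines in which each equation involves few variables and tolerates constant error.

**Lemma 5 (Robust Machine).** *For each language in PSPACE there are a finite set of smooth functions and a polynomial-time map from strings to a point $x_0\in\{-1,0,1\}^d$ and a vector field $F^\circ$ on $\mathbb R^d$. The dimension $d$ can be made larger than any given constant. Each $F_i^\circ$ is one of these functions, applied to some coordinates including $x_i$. Moreover, $\|F^\circ(x)+x\|_\infty\le1.1$ everywhere, and $F^\circ(x)=-x$ when $\|x\|_\infty\le1/3$.*

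*Let $\eta\le10^{-3}$. Let $x(\tau)$ be absolutely continuous, with $\|x(0)-x_0\|_\infty\le\eta$ and $\|\dot x-F^\circ(x)\|_\infty\le\eta$ almost everywhere.*

1. *If the string is in the language, then $\limsup_{\tau\to\infty}\|x(\tau)\|_\infty\le\eta$.*
2. *Otherwise, at least $d/3$ coordinates always stay at least $3/4$, and one coordinate passes between $-1/2$ and $1/2$ infinitely often.*

The proof is in App. G. Running this system inside CD gives our main result.

**Theorem 2 (Hardness).** *Fix $\delta\in(0,1/2)$ and a language in PSPACE. From a string one can compute, in polynomial time, rational RBM parameters $\theta^\dagger,\theta_0$ of a common architecture and a rational $\gamma>0$. For $p=\pi_{\theta^\dagger}$ and every $1\le k\le2^n$, the CD-$k$ flow from $\theta_0$ is bounded and behaves as follows.*

1. *If the string is in the language, it converges to a point $\theta_\infty$ with $\mathrm{TV}(\pi_{\theta_\infty},p)\le\delta$.*
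2. *Otherwise, $\pi_{\theta(t)}$ does not converge, and $\mathrm{TV}(\pi_{\theta(t)},p)\ge1-\delta$ for all $t\ge0$.*

*With probability at least $1-\delta$, the same conclusions hold for stochastic CD-$k$ with step size $\gamma/(j+1)$ at iteration $j$.*

The proof is in App. H. Since PSPACE is closed under complement, we obtain the following.

**Corollary 1.** *Unless NP = PSPACE, neither convergence nor non-convergence of CD-$k$, for a given teacher and initialization, is characterized by a condition with polynomial-size certificates checkable in polynomial time. The same holds for reaching TV error $\delta$.*

The likelihood of an RBM is not concave, so one may wonder whether its landscape is to blame. It is not, as we show in App. I.

**Proposition 1 (Independent Samples).** *On every instance of Theorem 2, gradient flow on the log-likelihood from $\theta_0$ satisfies $\mathrm{TV}(\pi_{\theta(t)},p)\le\delta$ for all $t\ge T$, where $T=O_\delta(m)$.*

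This flow differs from (1) only in that the second term uses a model sample independent of $v^0$.

## 6 Conclusions

On realizable data, CD can approximate arbitrary dynamics and carry out polynomial-space computation. Unless NP = PSPACE, every efficiently verifiable sufficient condition for its convergence must therefore miss some convergent instances. The mechanism also indicates what useful conditions should exclude: directions along which the chain reproduces the data so faithfully that the update cancels. Whether comparable behavior occurs from small random initializations remains open.

## A Limitations

Our results are worst-case statements. The initialization is designed, although it may be perturbed within an open set. The weights in Theorem 2 have polynomial magnitude, so the Gibbs chain mixes slowly and the programmed motion is exponentially slow. The step size $\gamma$ is exponentially small. The teacher depends on the upper bound on $k$, as is to be expected: for a fixed teacher, CD-$k$ tends locally uniformly to the likelihood gradient as $k\to\infty$. We prove hardness only, and do not claim that convergence can be decided in PSPACE.

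## B Discussion

**Q: Do the results require the exact population distribution?**

**A:** No. Changing $p$ by $\varepsilon^3$ in TV changes $g$ by at most $Ck\varepsilon^3$ in $C^1$, by Step 1 of App. E. This at most doubles the bound on $E$ in Lemma 4. The dynamics in Theorems 1 and 2 therefore also occur, with high probability, for the empirical distribution of a large enough sample.

**Q: What about minibatches, or using hidden probabilities in place of hidden samples in the two statistics?**

**A:** Neither changes $g$. Our treatment of stochastic CD uses only that the increments are bounded and have conditional mean $g$.

## C Proof of Lemma 1

Exchanging $u_i$ and $u'$ negates a gate. Hence the scalar coefficients of sums of gates with given $i$ and $S$ form a linear space. Let $V$ be its closure in $C^1$ on the box.

Letting $u'\to-\infty$ shows that $\prod_{j\in S}\sigma(b_j+u_j)\in V$. Letting $u_j\to+\infty$ replaces any chosen factors by 1. These products depend smoothly on $u$ as elements of $C^1$, so all their $u$-derivatives lie in $V$.

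The derivative $\sigma^{(r)}$ is a polynomial in $\sigma$ of degree exactly $r+1$. Hence $V$ contains every polynomial in $(\sigma(b_j))_{j\in S}$. Polynomials are $C^1$-dense on boxes, and $\sigma$ is a diffeomorphism onto its image, so $f\in V$. Rational parameters suffice by continuity. ∎

## D Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** On $Q$, a form $\langle y,\cdot\rangle$ is maximized by turning on the coordinates where $y$ is positive and turning off those where it is negative. On $Z$ we use $\langle y,Ah\rangle=\sum_l h_l\langle y,A_l\rangle$.

- *Anchor.* The unique maximizer on $Q$ is $A_l$. Every other column has value at most $-1$, and $A_l$ has value 2 if $l\ne0$. So $A_l$ is also the unique maximizer on $Z$.
- *Trap.* The maximizers on $Q$ form $X$ and have value $|I|\ge1$. By thinness, every column has value at most $-1$. So the maximum on $Z$ is 0.
- *Probe.* The $2|I|$ columns meeting $I$ have value 2, and all others have value at most $-1$. So $z_I$ is the unique maximizer on $Z$, with value $4|I|$. The maximum on $Q$ is $3|I|$.

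This proves the claims about maximizers and locations. It also shows that anchors, traps and probes are disjoint from one another.

The anchors are distinct. The probes are distinct because their sets $I$ are distinct and $z_I$ determines $I$. The traps of a gate partition a face whose points agree with that gate's $\mathbf 1_I$ outside the signal units. These faces are disjoint, and their points have at least three ones. The remaining traps have points with at most two ones, and are disjoint for distinct $j$. ∎

We record two consequences of (3). They hold on the enlarged box $U^+=\{\|\theta-\theta^*\|_\infty\le B+1\}$, and use $(\log\varepsilon)/N=-L/18$.

**(V)** Let $z\in Q\cup Z$. The visible input $(Wz+a)_i$ is at least $L/2$ on the block of the cell containing $z$, if there is one. It is at least $L-\log C$ there if $z$ is an anchor. On all other blocks it is at most $-L+\log C$. Every input has absolute value at most $13mL$.

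**(H)** Given $\bar v_X$, the vector of hidden inputs is
$$2NL\,y_X+u_X+b+(W-W^*)^\top\bar v_X.$$
Except with probability $Ce^{-NL}$, all units where $y_X$ is positive are on and all units where it is negative are off. The others are independent, and at $\omega=\omega^*$ unit $j$ is on with probability $\sigma(b_j+(u_X)_j)$.

**Proof of Lemma 3.** Summing out the visible units gives the teacher's hidden state $h$ the unnormalized weight
$$w(z)=\prod_i\big(1+e^{(W^*z+a^*)_i}\big),\qquad z=Ah.$$
Its conditional visible law is $\nu_z$. By (V), $w(z)\le2$ if $z$ lies in no cell, and
$$w(z)=e^{NL+\langle u_X,z\rangle+\alpha_X}\big(1\pm Ce^{-L/2}\big)\quad\text{if }z\in X.$$
For a probe, $\langle u_X,z_I\rangle=0$, since $S$ avoids the triples meeting $I$. The only cells meeting $Z$ are anchors and probes, so normalizing gives the stated weights. By (V), $\nu_{A_l}(\bar v_l)\ge1-Ce^{-L}$. This proves part 1.

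At $\theta^*$, the student's hidden state $h\in Q$ has weight $w(h)$, and the only cells meeting $Q$ are anchors and traps. The traps have relative weight at most $C\varepsilon$. This proves part 2 at $\theta^*$. For general $\theta\in U$, $P_\theta$ is obtained by reweighting $P_{\theta^*}$ by $\exp\langle\theta-\theta^*,\phi\rangle\in[1/C,C]$ and normalizing. This multiplies the error by at most $C$. ∎

## E Proof of Lemma 4

Let $g_z$ be the mean update when $v^0\sim\nu_z$, so that $g=\sum_z\rho(z)g_z$.

**Step 1: derivative bounds.** The law of $v^0$ does not depend on $\theta$. Given $v^0$, the log-probability of a path is a sum of at most $(k+1)(n+m)$ terms $\log\sigma(\pm\langle c,\theta\rangle)$, with 0/1 vectors $c$. Its gradient and Hessian are therefore bounded by $Ck$. It follows that, for any initial law and all $\theta$, the mean update and its first and second derivatives are bounded by $C$, $Ck$ and $Ck^2$ respectively.

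Suppose a function is bounded by $\eta\le1$ on $U^+$ and has second derivatives bounded by $Ck^2$. Taylor's formula with step $\sqrt\eta/k$ bounds its first derivatives on $U$ by $Ck\sqrt\eta$. It therefore suffices to estimate values on $U^+$.

**Step 2: anchors.** Let $v^0\sim\nu_{A_l}$. Consider the ideal chain in which $h^j=A_l$ for all $j$, and $v^1,\dots,v^k$ are independent draws from $P_\theta(\cdot\mid A_l)$.

By (V), the coordinates of each $v^j$ differ from $\bar v_l$ independently, each with probability at most $Ce^{-L}$. The probability of at least $N/6$ differences is at most
$$2^n(Ce^{-L})^{N/6}\le C\varepsilon^3.$$
Each difference changes a hidden input by at most $6L+\log C$. With fewer than $N/6$ differences, (H) shows that every hidden input has the correct sign and magnitude at least $NL-\log C$. A true hidden draw then equals $A_l$, except with probability $Ce^{-NL}$.

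The true and ideal chains can thus be coupled to agree except with probability $Ck\varepsilon^3$. In the ideal chain $h^0-h^k=0$. Its mean update is $(-\nabla\Lambda_l(\omega),0)$, where
$$\Lambda_l(\omega)=\sum_i\Big[\log\big(1+e^{(WA_l+a)_i}\big)-\sigma\big((W^*A_l+a^*)_i\big)(WA_l+a)_i\Big].$$
By Step 1,
$$\big\|g_{A_l}-(-\nabla\Lambda_l,0)\big\|_{C^1(U)}\le Ck^{3/2}\varepsilon^{3/2}.\tag{6}$$

Set $\Lambda=\sum_{l=0}^m\rho(A_l)\Lambda_l$. Its gradient vanishes at $\omega^*$, and its third derivatives are bounded by $C$. Its Hessian form in a direction $(W',a')$ is
$$\sum_{l,i}\rho(A_l)\,\sigma'\big((WA_l+a)_i\big)\,(W'A_l+a')_i^2.$$
By (V), each $\sigma'$ here is at least $e^{-13mL}/4$. For a single row $(w,\alpha)$ of $(W',a')$,
$$\sum_{l=0}^m(\langle w,A_l\rangle+\alpha)^2=\alpha^2+\|Aw+\alpha\mathbf 1\|^2\ge(\|w\|^2+\alpha^2)/C,$$
because $\|w\|\le\|Aw\|\le\|Aw+\alpha\mathbf 1\|+\sqrt m\,|\alpha|$. Since $e^{-13mL}/C\ge\varepsilon^{1/3}$, part 1 follows.

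**Step 3: probes.** Let $X$ be the probe $(I,S)$, and let $v^0\sim\nu_{z_I}$. Define an ideal chain as follows.

- It starts at $v^0=\bar v_X$.
- It draws $h^0$ as in (H), with the units where $y_X\ne0$ fixed at their likely values. Thus $h^0=\mathbf 1_{I\cup T}$ for some $T\subseteq S$. By construction and Lemma 2, this point lies in exactly one cell $Y$, which is a trap.
- For $j\ge1$, it sets $v^j=\bar v_Y$ and draws $h^j$ as in (H), with the units where $y_Y\ne0$ fixed. Thus $h^j\in Y$.

By (V) and (H), the true chain can be coupled to this one with failure probability at most $Cke^{-L/2}$.

The ideal mean update $G_X$ does not depend on $k$. It is a sum of at most $C$ terms, each a vector of norm at most $C$ times a product of at most $m+1$ sigmoids of the kind in Step 1. So $\|G_X\|_{C^2}\le C$, and Step 1 gives
$$\|g_{z_I}-G_X\|_{C^1(U)}\le Ck^{3/2}e^{-L/4}.\tag{7}$$

We now compute the $b$-component $\mathbb E[h^0-h^k]$ of $G_X$ at $\omega^*$. Vertex traps contribute zero.

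For the probe of a gate, $h^0$ falls in the edge trap with probability $\prod_{j\in S\setminus\{i\}}\sigma(b_j+u_j)$. On this event only unit $i$ can change. Its conditional mean is $\sigma(b_i+u_i)$ at time 0 and $\sigma(b_i+u')$ at time $k$. Multiplying by $\lambda_X$ gives exactly (2).

The two probes of a unit $j>d$ place $h^0$ at the two ends of its edge trap. They contribute $-\sigma(b_j)e_j$ and $(1-\sigma(b_j))e_j$, whose sum is $-\tanh(b_j/2)e_j$.

Hence $\Gamma=\sum_{\text{probes }X}\lambda_XG_X$ satisfies part 2.

**Step 4: summation.** Define $E$ by (4). Its sources are (6), (7), the relative errors in the probe weights, and the remaining points of $Z$. By Lemma 3 and Step 1,
$$\|E\|_{C^1(U)}\le C\big(k^{3/2}\varepsilon^{1/2}+k^{3/2}e^{-L/4}+e^{-L/2}+k\varepsilon^2\big)\le Ce^{-7L/40}\le e^{-L/7}.\qquad∎$$

## F Proof of Theorem 1

We use two classical results.

**Invariant manifolds** [17, Sec. 6.1]. For each $\eta'>0$ there is $\kappa>0$ with the following property. Let $H\succeq\mathrm{Id}$ be symmetric. Let $(f_1,f_2)$ be smooth and $\kappa$-Lipschitz, and bounded together with its derivatives. Then
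$$\dot\Delta=-H\Delta+f_1(\Delta,b),\qquad \dot b=f_2(\Delta,b)$$
has an invariant $C^1$ graph $\Delta=\Phi(b)$, with $\sup\|\Phi\|\le\sup\|f_1\|$ and $\sup\|D\Phi\|\le\eta'$. Along every solution, $\|\Delta-\Phi(b)\|$ decreases exponentially. The threshold $\kappa$ is independent of $H$, which enters only through $\|e^{-Ht}\|\le e^{-t}$.

**Structural stability** [18, Ch. 5]. A hyperbolic attractor of a $C^1$ vector field persists, as an orbit-equivalent hyperbolic attractor, under perturbations that are sufficiently $C^1$-small on a trapping neighborhood.

By Lemma 1, choose a program $F_1$ within $\eta/2$ of $F$ in $C^1([-B,B]^d)$. Apply Section 4 to $F_1$ with radius $B+1$. This fixes $n$, $m$ and all the constants $C$. Let $L\to\infty$ with $e^{L/20}\ge K$. All estimates below are uniform in $k\le K$.

Put $H=\nabla^2\Lambda(\omega^*)$. By (4), $g$ is the sum of $(-H\Delta,0)$ and two terms, which we cut off separately.

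- The Taylor remainder $H\Delta-\nabla\Lambda$ has size at most $C\|\Delta\|^2$ and derivative at most $C\|\Delta\|$. Multiply it by a smooth cutoff equal to 1 for $\|\Delta\|\le\sqrt\varepsilon$ and to 0 for $\|\Delta\|\ge2\sqrt\varepsilon$. The result has size at most $C\varepsilon$ and Lipschitz constant at most $C\sqrt\varepsilon$.
- Multiply $\beta\varepsilon(\Gamma+E)$ by a fixed smooth cutoff in $\theta-\theta^*$, equal to 1 on the box of radius $B+1/2$ and supported in the box of radius $B+1$. The result has size and Lipschitz constant at most $C\varepsilon$.

Divide the modified field by $\varepsilon^{1/3}$. Its matrix is now $\succeq\mathrm{Id}$, and its other terms have size at most $C\varepsilon^{2/3}$ and Lipschitz constant at most $C\varepsilon^{1/6}$. We obtain an attracting graph with $\sup\|\Phi\|\le C\varepsilon^{2/3}<\sqrt\varepsilon/2$ and $\sup\|D\Phi\|\to0$.

Over $\|b\|_\infty\le B$, this graph lies in the interior of the region where the cutoffs equal 1. It is therefore locally invariant and attracting for CD. In slow time, the field on it is the $b$-component of $(\Gamma+E)(\omega^*+\Phi(b),b)$. By Lemma 4, this tends to $\bar F_1$ in $C^1$, which proves the first claim.

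For the second claim, first choose $F_1$ close enough to $F$ that it has an equivalent hyperbolic attractor $\Omega$. Then $\Omega\times\{0\}$ is a hyperbolic attractor of $\bar F_1$. With $m$ now fixed, it persists in the reduced field for all large $L$. A trajectory starting near it in the full space follows the reduced field with an arbitrarily small, exponentially decaying perturbation. The trajectory therefore stays in a trapping neighborhood and approaches the attractor. ∎

## G Proof of Lemma 5

**The discrete system.** Take a one-tape polynomial-space machine for the language, which returns to its first cell before entering an absorbing accepting state. Encode each tape cell, together with the head state if the head is there, by a constant number of bits.

This gives an initial configuration $w^0\in\{0,1\}^q$ and an update $w^{j+1}=f(w^j)$, where each $f_i$ depends on a constant number of bits. Let the first bit flag acceptance. It is always 0 for rejected strings, and eventually always 1 for accepted strings.

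Append bits with $w_i^0=1$ and $f_i\equiv1$, so that at least half of the bits are of this kind and $q\ge3$ is as large as required. Extend $f$ multilinearly to $[0,1]^q$.

**The vector field.** Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 0 on $(-\infty,1/3]$ and 1 on $[2/3,\infty)$. We apply it to vectors coordinatewise. The state $x=(\xi,\zeta,c,\kappa)$ consists of registers $\xi,\zeta\in\mathbb R^q$, a clock $c\in\mathbb R^2$ and a switch $\kappa\in\mathbb R$. Thus $d=2q+3$.

With $c^\perp=(-c_2,c_1)$, set $F^\circ(x)=-x+T(x)$, where
$$
\begin{aligned}
T_c&=\chi(\kappa)\,\chi(\|c\|)\,(c+c^\perp/100)/\|c\|,\\
T_{\zeta_i}&=\chi(\kappa)\big[\chi(c_1)f_i(\chi(\xi))+(1-\chi(c_1))\chi(\zeta_i)\big],\\
T_{\xi_i}&=\chi(\kappa)\big[\chi(-c_1)\chi(\zeta_i)+(1-\chi(-c_1))\chi(\xi_i)\big],\\
T_\kappa&=\chi(2\kappa-1)\,(1-\chi(\xi_1)).
\end{aligned}
$$
Here $T_c=0$ at $c=0$. The initial point has $\xi=\zeta=w^0$, $c=(0,-1)$ and $\kappa=1$. The structural claims of the lemma follow by inspection. In particular, $T=0$ when $\kappa\le1/3$.

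We repeatedly use the following fact. If the target $T_i$ is constant on $[\tau_0,\tau]$, then
$$|x_i(\tau)-T_i|\le e^{-(\tau-\tau_0)}|x_i(\tau_0)-T_i|+\big(1-e^{-(\tau-\tau_0)}\big)\eta.\tag{8}$$
Let $\tau^*$ be the first time at which $\kappa=2/3$. Before that time, $\chi(\kappa)=1$.

**The clock.** Before $\tau^*$, the radius obeys $\frac d{d\tau}\|c\|=1-\|c\|$ up to an error $\sqrt2\eta$, so it stays within $2\eta$ of 1. The angular velocity is $(1/100\pm\sqrt2\eta)/\|c\|$, which lies in $[1/200,1/50]$.

Each half-turn with $c_1\ge0$ therefore contains a period of length at least 50 on which $\chi(c_1)=1$, namely while the angle is in $[-1/2,1/2]$. The same holds for $\chi(-c_1)$ in the other half-turns. We let the first half-turn begin at time 0, when $\chi(\pm c_1)=0$.

**The registers.** All registers stay in $[-\eta,1+\eta]$. Say that a register *holds* a bit if it is within $1/4$ of it. In that case $\chi$ returns the bit.

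Suppose $\xi$ holds $w^j$ at the start of a half-turn with $c_1\ge0$. Throughout this half-turn $T_\xi=\chi(\xi)$, so by (8) $\xi$ keeps holding $w^j$. During the period of length 50 we have $T_\zeta=w^{j+1}$, so $\zeta$ holds $w^{j+1}$ at its end. From then on, both values averaged in $T_\zeta$ equal $w^{j+1}$, and $\zeta$ keeps holding it.

By the same argument, the next half-turn preserves $\zeta$ and copies it into $\xi$. Each full turn thus performs one step of the machine. If a bit never changes from some configuration on, then once both its registers hold it their targets are constant, and they hold it at all later times before $\tau^*$.

**Rejected strings.** Here $\xi_1$ always holds 0, so $T_\kappa=1$ while $\kappa\ge5/6$. By (8), $|\kappa-1|\le\eta$ forever, and $\tau^*=\infty$. The clock turns forever. The registers of the appended bits give at least $q\ge d/3$ coordinates that stay at least $3/4$.

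**Accepted strings.** If $\tau^*$ were infinite, $\xi_1$ would eventually always hold 1. Then $T_\kappa=0$, and (8) would force $\kappa$ below $2/3$. So $\tau^*$ is finite. Since $T_\kappa=0$ for $\kappa\le2/3$, the switch then falls below $1/3$ and stays there. From that time on $T=0$, and (8) gives $\limsup\|x\|_\infty\le\eta$. ∎

## H Proof of Theorem 2

**The reduction.** Let $\eta=\delta/1000$, and fix an integer $R\ge1$ with $24e^{2-3R/4}\le\delta^2/2$. Take $F^\circ$ and $x_0$ from Lemma 5.

The components of $b\mapsto RF^\circ(b/R)$ come from a finite set of functions that does not depend on the string. By Lemma 1, approximate each of them once and for all by gates with rational $u$, $u'$ and $\log\lambda$. On the box of radius $2R$, we require error at most $\eta/2$ both in value and in the $\ell_1$ norm of the gradient. This gives a program $F$ with $J=O(d)$ gates, bounded sets $S$, and parameters from a fixed finite set.

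Apply Section 4 with $M=\lceil4d/\delta\rceil$ and $B=2Rm$. The condition $\binom{M-d}3\ge J$ holds once $d$ exceeds a constant. There are $O(d)$ cells, so $n$ and $s$ are $O(d^2)$. Take $L\ge\max\{L_0(s),20n\}$ polynomial in $d$, and large enough that the exponentially small errors below are negligible compared with $\eta$.

Output $\theta^\dagger$, the initialization $\theta_0=(\omega^*,(Rx_0,0))$, and $\gamma=2^{-240mL}\le\varepsilon^4$. By (3), all entries are rational and computable in polynomial time. Lemma 4 applies to every $k\le2^n$.

**Perturbed solutions.** We prove the conclusions for every absolutely continuous curve with
$$\|\theta(0)-\theta_0\|\le\varepsilon,\qquad \dot\theta=g(\theta)+r(t),\qquad\|r(t)\|\le\varepsilon^2,\qquad r(t)\to0.\tag{9}$$
The bounds (5) remain valid for such curves. As long as $\|b\|_\infty\le2R$, they give $\|\Delta\|\le\sqrt\varepsilon$ and
$$\Big\|\frac{db_{1:d}}{d\tau}-RF^\circ(b_{1:d}/R)\Big\|_\infty\le\eta,\qquad\Big|\frac{db_j}{d\tau}+\tanh(b_j/2)\Big|\le\eta\quad(j>d).\tag{10}$$
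The second inequality keeps $|b_j|\le3\eta$ for $j>d$. The first, together with $\|F^\circ(x)+x\|_\infty\le1.1$, prevents a signal bias from reaching $\pm2R$. So these bounds hold forever, the curve is bounded, and Lemma 5 applies to $b_{1:d}/R$ with error $\eta/R$.

By Lemma 3, $\pi_\theta$ is always within $Ce^{-L/2}$ of the law giving $\bar v_l$ a probability proportional to $e^{\langle b,A_l\rangle}$.

**Rejected strings.** Let $\mathcal E$ be the set of codewords of the $2d$ anchors that contain a signal unit. Then
$$p(\mathcal E)\le\frac{2d}{3M+1}+Ce^{-L/2}\le\frac\delta4.$$
At least $d/3$ signal biases are at least $3R/4$. So the total of $e^{\langle b,A_l\rangle}$ over $\mathcal E$ is at least $(2d/3)e^{3R/4-1}$. Over the other anchors it is at most $e(3M+1)\le16ed/\delta$. By the choice of $R$,
$$\pi_\theta(\mathcal E)\ge1-\delta/2-Ce^{-L/2}.$$
Hence $\mathrm{TV}(\pi_\theta,p)\ge1-\delta$ at all times.

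Now let $A_l$ contain the oscillating signal unit. Both $\pi_\theta(\bar v_l)$ and $\pi_\theta(\bar v_0)$ are at least $1/C$. Their log-ratio is $\langle b,A_l\rangle\pm Ce^{-L/2}$, which is above $R/4$ and below $-R/4$ at arbitrarily late times. So $\pi_{\theta(t)}$ does not converge.

**Accepted strings.** By Lemma 5, the curve eventually stays in the compact convex set
$$\mathcal V=\{\|\Delta\|\le\sqrt\varepsilon,\ \|b\|_\infty\le4\eta\}.$$
On $\mathcal V$ we have $RF^\circ(b_{1:d}/R)=-b_{1:d}$. By (5) and (10), $\mathcal V$ is forward invariant under the exact flow. By Brouwer's theorem, it contains a zero $\theta_\infty=(\omega_\infty,b_\infty)$ of $g$.

Lemma 4 describes the derivatives of $g$ on $\mathcal V$. The block $\partial_bg_b/(\beta\varepsilon)$ is a diagonal matrix with entries at most $-0.49$, plus a matrix with absolute row sums at most $\eta$. The two off-diagonal blocks have norm at most $C\varepsilon$. The block $\partial_\omega g_\omega$ is within $C\varepsilon$ of $-\nabla^2\Lambda$.

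Put $D_1=\|b-b_\infty\|_\infty$ and $D_2=\|\omega-\omega_\infty\|$. Integrating these derivatives along the segment from $\theta_\infty$ to $\theta$ gives, almost everywhere,
$$\dot D_1\le-\tfrac13\beta\varepsilon D_1+C\varepsilon D_2+\|r\|,\qquad \dot D_2\le-\varepsilon^{1/3}D_2+C\varepsilon(D_1+D_2)+\|r\|.$$
Thus $D=D_1+\sqrt\varepsilon D_2$ satisfies $\dot D\le-\beta\varepsilon D/4+2\|r\|$. Since $r\to0$, we get $\theta\to\theta_\infty$. Finally, $|\langle b_\infty,A_l\rangle|\le8\eta$ for every $l$, so
$$\mathrm{TV}(\pi_{\theta_\infty},p)\le e^{16\eta}-1+Ce^{-L/2}\le\delta.$$

**Stochastic CD.** We use the standard interpolation argument of stochastic approximation [19]. Write $\theta_{j+1}=\theta_j+\gamma_j\hat g_j$, where $\gamma_j=\gamma/(j+1)$, $\|\hat g_j\|\le C$, and $\hat g_j$ has conditional mean $g(\theta_j)$.

The martingale $Y_j=\sum_{i<j}\gamma_i(\hat g_i-g(\theta_i))$ has second moments at most $C\gamma^2$. It converges almost surely to some $Y_\infty$. By Doob's inequality, $\sup_j\|Y_j\|\le\varepsilon^3$ except with probability $C\varepsilon^2\le\delta$.

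On this event, put $\tilde\theta_j=\theta_j+Y_\infty-Y_j$. Then $\tilde\theta_{j+1}=\tilde\theta_j+\gamma_jg(\theta_j)$. Interpolate these points linearly at the times $\sum_{i<j}\gamma_i$, which tend to infinity.

On its $j$th segment, the curve has velocity $g(\theta_j)$. Its distance from $\theta_j$ is at most $\|Y_\infty-Y_j\|+C\gamma_j$, which is at most $3\varepsilon^3$ and tends to 0. Since $g$ is $Ck$-Lipschitz, the curve satisfies (9). The same distance bound transfers boundedness, convergence, oscillation and the TV estimates to the iterates. ∎

## I Proof of Proposition 1

Let $\mathcal K(\theta)=\mathrm{KL}(p\,\|\,\pi_\theta)$, so that the flow is $\dot\theta=-\nabla\mathcal K$. With $\phi_l=\phi(\bar v_l,A_l)$, define
$$\Psi(\theta)=\log\Big(\beta\sum_le^{\langle\theta-\theta^*,\phi_l\rangle}\Big)-\beta\sum_l\langle\theta-\theta^*,\phi_l\rangle.$$
This function is convex and nonnegative, and it vanishes at $\theta^*$. We have
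$$\nabla\mathcal K=\mathbb E_{P_\theta}\phi-\mathbb E_{v\sim p,\,h\sim P_\theta(\cdot\mid v)}\phi.$$
So Lemma 3 and (H) give $\|\nabla\mathcal K-\nabla\Psi\|\le Ce^{-L/2}$ on $U$.

All log-probabilities under $p$ and $\pi_{\theta^*}$ are bounded in absolute value by $CL$. Hence
$$\mathcal K(\theta^*)\le\sum_v\big(p(v)-\pi_{\theta^*}(v)\big)\log\frac{p(v)}{\pi_{\theta^*}(v)}\le CLe^{-L/2}.$$
Together these bounds give $\mathcal K\le\Psi+\delta^2$ on $U$.

While $\theta\in U$ and $\Psi(\theta)>\delta^2$, convexity gives
$$\frac d{dt}\|\theta-\theta^*\|^2\le-2\Psi(\theta)+Ce^{-L/2}\le-\delta^2.$$
Initially $\|\theta_0-\theta^*\|^2\le R^2d<B^2$. So the flow stays in $U$ until $\Psi\le\delta^2$, which happens by time $R^2d/\delta^2$. At that time $\mathcal K\le2\delta^2$. Since $\mathcal K$ never increases along the flow, Pinsker's inequality gives $\mathrm{TV}(\pi_{\theta(t)},p)\le\delta$ from then on. ∎
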